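# The Ackermannian Price of the Markov Condition in Causal Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinney and Watson (2020) argue that the right coarsening of a cause and its effect depends on the interests of an agent. We measure what is at stake when the cause-effect pair is replaced by a Bayesian network. Each variable is to be coarsened to a number of values independent of the size of the microvariables, without erasing any distinction that the agent cares about. If the macrovariables must approximately satisfy the causal Markov condition, this is always possible exactly when every two nonadjacent variables are d-separated by at most one variable. Our main result is that the worst-case number of values then grows like the Ackermann function of the depth of the graph. No primitive recursive bound holds, even at fixed accuracy and with at most two parents per variable. If the macro-model need only predict the agent's expected utility under interventions, a doubly exponential number of values suffices on the same graphs that force the Ackermannian bound.

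**Keywords:** Causal Feature Learning; Causal Markov Condition; Expected Utility; Regularity Lemmas.

## 1. Introduction

The special sciences describe systems with enormously many states by variables with few values. Their practitioners assume that such variables can still form a causal model, so that the direct causes of each screen it off from the rest of its past. Coarsening can destroy this property. It is natural to hope that the damage can be repaired by drawing a moderate number of further distinctions.

Chalupka et al. (2015, 2017) introduce *causal feature learning* (CFL), which merges values of a cause that induce the same distribution over its effect. Rubenstein et al. (2017), Beckers and Halpern (2019) and Beckers et al. (2019) define when one causal model is an exact or approximate abstraction of another. Kinney and Watson (2020) object that probabilities alone do not say which distinctions are worth keeping, and propose a pragmatic version of CFL for a single cause and effect. They close by asking how their approach compares with richer accounts of abstraction.

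Related work discretizes Bayesian networks by optimizing a score (Monti and Cooper, 1998) and studies reductions of Markov chains (Geiger, 2022). Bounds independent of the original state space are known for the covariance lost in one partition (Boedihardjo et al., 2024) and for value-preserving aggregation in reinforcement learning (Hutter, 2016). We know of no published determination of the resolution that the Markov condition demands in a network.

We identify the graphs on which this resolution is bounded, and prove upper and lower bounds of Ackermann type for them. We then show that a pragmatic standard of accuracy has an elementary bound on a class that includes our hardest graphs. The saving obtained by attending to an agent's utilities can therefore exceed every primitive recursive function of the size of the network.

The closest mathematical precedents are regularity lemmas. Szemerédi's lemma requires a tower of exponentials (Gowers, 1997), its weak form does not (Frieze and Kannan, 1999), and hypergraph regularity climbs the Ackermann hierarchy with the arity of the edges (Moshkovitz and Shapira, 2019). In our lower bound every mechanism has at most two inputs, and the growth comes from causal depth.

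Sect. 2 defines Markov coarsenings and bounds their size from above. Sect. 3 presents the lower bounds. Sect. 4 treats the pragmatic alternative, Sect. 5 compares the two algorithms, and Sect. 6 concludes. Proofs are in the appendices.

## 2. Causal Feature Learning in Networks

Let $\mathcal G$ be a directed acyclic graph whose vertices $1,\dots,n$ are numbered in causal order. A *model* on $\mathcal G$ is a causal Bayesian network whose variables $X_v$ have finite ranges of arbitrary size. We write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{An}(v)$ and $\mathrm{De}(v)$ for its ancestors and descendants, both including $v$. The *depth* of $v$ is the length of the longest directed path ending at $v$. The depth of $\mathcal G$ is the largest depth of a vertex. Logarithms are to base 2.

An agent has a utility function $u(x_1,\dots,x_n)\in[0,1]$. Kinney and Watson's pragmatic effect equivalence extends directly to this setting:

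> **Pragmatic Equivalence:** Two values of $X_v$ are equivalent iff exchanging them never changes $u$, whatever the values of the other variables.

Let $F_v$ be the equivalence class of $X_v$. The agent has *resolution* $r$ if every variable has at most $r$ classes. We assume $r\ge2$ and $0<\varepsilon\le1$ throughout.

A *coarsening* is a family of macrovariables $Y_v=\tau_v(X_v)$ such that $Y_v$ determines $F_v$. This requirement excludes the vacuous solution in which everything is merged. The *size* of a coarsening is the largest number of values of any $Y_v$.

> **Markov Coarsening:** A coarsening is $\varepsilon$-Markov iff the distribution of $(Y_1,\dots,Y_n)$ is within total variation distance $\varepsilon$ of some distribution that is Markov to $\mathcal G$.

This is a weak demand. Any approximate abstraction by a Bayesian network on $\mathcal G$ meets it, provided that it reproduces the observational distribution in total variation. So does the network form of CFL. If the distribution of each $Y_v$ given its micro-level parents is always within $\varepsilon/n$ of one determined by its macro-level parents, then coupling the variables in order shows that the coarsening is $\varepsilon$-Markov.

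Let $K_{\mathcal G}(r,\varepsilon)$ be the least $k$ such that every model on $\mathcal G$ and every agent of resolution $r$ admit an $\varepsilon$-Markov coarsening of size at most $k$. It is infinite if there is no such $k$. Two classes of graphs will matter:

> **1-Separable Graph:** Every two nonadjacent vertices are d-separated by a set of at most one vertex.

> **Three-Collider Graph:** Every cycle of the skeleton contains at least three colliders.

The first class consists of the graphs that equal their own 1-closure in the sense of Kocaoglu (2023). The second contains all polytrees, as well as networks such as three effects with a separate common cause for each pair.

Define the Ackermann hierarchy by
$$A_1(t)=t+1,\qquad A_{j+1}(t)=A_j^{(t+1)}(t),$$
where the superscript denotes iteration. Thus $A_3$ grows exponentially and $A_4$ like a tower of exponentials. The function $d\mapsto A_d(d)$ eventually exceeds every primitive recursive function.

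**Proposition 1.** *If $\mathcal G$ is a 1-separable graph or a three-collider graph, and has depth $d$, then*
$$K_{\mathcal G}(r,\varepsilon)\le A_{2d+5}\big(\lceil nr/\varepsilon^2\rceil\big).$$

On these graphs, a macro-level of bounded size exists however complicated the micro-level is.

## 3. Problems for Markov Feature Learning

Suppose that two independent causes are long random bit strings, and that two effects both report their inner product modulo 2. The causes screen off the effects from each other. Short summaries of the two strings reveal almost nothing about the inner product, and so they do not. A version of this example can be built wherever 1-separability fails.

**Proposition 2.** *If $\mathcal G$ is not 1-separable, then $K_{\mathcal G}(2,1/5)=\infty$.*

Hence $K_{\mathcal G}$ is finite for all $r$ and $\varepsilon$ exactly when $\mathcal G$ is 1-separable. In particular, three-collider graphs are 1-separable.

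One might suspect that the size of the bound in Proposition 1 is an artifact of its proof. Our main result shows that Ackermannian growth is necessary.

**Proposition 3.** *There is an absolute constant $r_0$ with the following property. For every $d\ge1$ there is a three-collider graph $\mathcal G_d$, with depth $d+1$, $O(d^4)$ vertices and at most two parents per vertex, such that*
$$K_{\mathcal G_d}(r_0,10^{-5})\ge A_d(d).$$
*Consequently, no primitive recursive function of $n$ bounds $K_{\mathcal G}(r_0,10^{-5})$ over the graphs on which it is finite.*

To see how the growth arises, let a variable hold a polynomial. One neighbor records a random point on its graph, and another records short hashes of its values. To screen off these neighbors, the macrovariable must encode the whole polynomial, which is much longer than the point. Its coefficients contain points and hashes of further polynomials, so this repair forces other repairs. We arrange for the repairs to run a counter program that halts only after Ackermann-many rounds.

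A measure-zero argument of the kind used for CFL cannot dismiss these examples. Coarsening does not increase total variation distance. After halving $\varepsilon$, each lower bound therefore holds on an open set of models with the same ranges.

## 4. Pragmatic Feature Learning in Networks

An agent may not need the joint distribution of all the macrovariables. Many of their values serve only to carry information from interventions to outcomes.

Given a coarsening, the *fitted macro-model* is the causal Bayesian network on $\mathcal G$ with mechanisms $\Pr(y_v\mid y_{\mathrm{pa}(v)})$. In a three-collider graph the parents of a vertex are independent, so these mechanisms are defined for all combinations of macro-values of positive probability.

We carry out a macro-intervention $do(Y_J=y_J)$ by drawing each $X_j$, $j\in J$, independently from $\Pr(X_j\mid Y_j=y_j)$. This is an intervention distribution in the sense of Beckers et al. (2019); see also Zhu et al. (2024). Let $V(y_J)$ be the resulting expected utility, and let $\widehat V(y_J)$ be the value predicted by the fitted macro-model.

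> **Pragmatic Accuracy:** A coarsening is pragmatically $\varepsilon$-accurate iff $\mathbb E\,|V(y_J)-\widehat V(y_J)|\le\varepsilon$ for every set $J$ of vertices, where the $y_j$ are drawn independently from their marginal distributions.

**Proposition 4.** *Every model on a three-collider graph and every agent of resolution $r$ admit a pragmatically $\varepsilon$-accurate coarsening whose size $k$ satisfies*
$$\log k\le\big(3n^5\,2^n\,\varepsilon^{-2}\log r\big)^{n+1}.$$

For fixed $r$ and $\varepsilon$, this gives $k\le2^{2^{O(n^2)}}$. It applies to the models and agents of Proposition 3. A macro-model of elementary size predicts their expected utilities under interventions, although every approximately Markov coarsening has Ackermannian size.

## 5. Algorithms for Markov and Pragmatic Feature Learning

Both upper bounds come from refinement procedures that take the micro-model as input. Let $T(v)$ be the set of predecessors of $v$ that are not its parents. A *background* is a setting of auxiliary noise. The appendices specify how backgrounds are chosen.

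**Algorithm 1: Markov refinement**

1. Set $Y_v\leftarrow F_v$ for every $v$.
2. While some $v$ has $I(Y_v;Y_{T(v)}\mid Y_{\mathrm{pa}(v)})>\varepsilon^2/n$, choose a background. For each parent $p$ of $v$, append to $\tau_p(x)$ the macro-values that the set $T_p$ of Lemma 1 takes when $X_p=x$ in that background.

**Algorithm 2: Pragmatic refinement**

1. Set $Y_v\leftarrow F_v$ for every $v$.
2. Process $p=1,\dots,n$ in order. While a term of Eq. (3) exceeds $\varepsilon^2/n^3$ for some experiment and some child of $p$, choose a background. Append to $\tau_p(x)$ the pragmatic classes that the child's descendants take when $X_p=x$ in that background.

Algorithm 1 appends macro-values, which may already contain the results of earlier repairs. Algorithm 2 appends only pragmatic classes and never returns to a finished variable. Proposition 3 shows that no other procedure for Markov coarsening can avoid the growth caused by this feedback.

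The analyses use entropy increments, as in Tao (2006), and conditioning on sampled responses, as in Montanari (2008) and Raghavendra and Tan (2012). For networks with two layers, the three-collider condition is the linearity condition under which weak hypergraph regularity supports counting (Kohayakawa et al., 2010).

## 6. Discussion and Conclusion

Kinney and Watson consider the objection that a pragmatic coarsening only reflects the interests of its user. Our results show what a less partial standard can cost. Requiring the macrovariables to be an accurate causal model of one another may rule out every bounded description. Where it does not, it can force a description of Ackermannian size.

These are worst-case results about coarsening each variable separately while keeping the graph. The pragmatic bound is itself too large for direct use, and it controls the average error over macro-interventions rather than the error at every rare one. We have not treated finite samples or macro-models with additional hidden variables. The exact level of the hierarchy needed at depth $d$, between about $d$ and $2d$, also remains open.

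## Appendix A: Proof of Proposition 1

We use three standard facts throughout the appendices.

- Each variable can be written as a function of its parents and an independent, finitely valued noise.
- Total variation distance is at most the square root of Kullback–Leibler divergence (Pinsker's inequality).
- Two sets are d-separated by a third iff the third separates them in the moral graph of the ancestors of all three (Lauritzen et al., 1990).

Both classes of graphs have the following properties.

**(P1)** If $p\in\mathrm{pa}(v)$ has a parent outside $\mathrm{pa}(v)$, then every directed path from $\mathrm{An}(p)$ to $v$ passes through $p$.

**(P2)** No two nonadjacent vertices are joined by two internally disjoint collider-free paths.

In a three-collider graph, directed paths between given endpoints are unique, since two such paths would contain a cycle with one collider. This gives (P1). A violation of (P2) would be a cycle with at most two colliders.

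In a 1-separable graph, (P2) holds because one vertex cannot block both paths. For (P1), let $y\notin\mathrm{pa}(v)$ be a parent of $p$. The separator of $y$ and $v$ must be $\{p\}$. Suppose a directed path from some $w\in\mathrm{An}(p)$ to $v$ avoids $p$. The vertex $w$ is an ancestor of a parent of $p$, and that parent equals $y$ or is adjacent to $y$ in the moral graph of $\mathrm{An}(v)$. So $p$ does not separate $y$ from $v$ there, a contradiction.

**Lemma 1.** *Assume (P1) and (P2), and fix $v$. There are disjoint sets $T_p\subseteq T(v)$, for $p\in\mathrm{pa}(v)$, and a realization of the model with a random background $\omega$ independent of $(X_v,X_{\mathrm{pa}(v)})$, such that each $X_{T_p}$ is a function of $(X_p,\omega)$ and the remaining variables in $T(v)$ are functions of $\omega$.*

*Proof.* Call $p\in\mathrm{pa}(v)$ a *gate* if it has a parent outside $\mathrm{pa}(v)$. Define the block $B_p=\mathrm{An}(p)$ for a gate, and $B_p=\{p\}$ otherwise. By (P1), $B_p\cap\mathrm{pa}(v)=\{p\}$.

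The blocks are disjoint. If $B_p$ and $B_q$ met, both $p$ and $q$ would be gates. A path from a common vertex through $q$ to $v$ would then contain $p$, giving $p\in B_q$. The blocks also cover $\mathrm{An}(v)\setminus\{v\}$, because a directed path from a non-parent to $v$ first meets $\mathrm{pa}(v)$ at a gate.

The distribution of $X_{\mathrm{An}(v)}$ is the product of the marginals of the gate blocks and a function of $(x_v,x_{\mathrm{pa}(v)})$. Given $(X_v,X_{\mathrm{pa}(v)})$, the blocks are therefore independent, and the distribution of block $B_p$ depends only on $X_p$. We may generate each block from $X_p$ and independent noise.

Now let $y$ be a predecessor of $v$ outside $\mathrm{An}(v)$. Say that $B_p$ *feeds* $y$ if some directed path from $B_p$ to $y$ has only its first vertex in $\mathrm{An}(v)$. Suppose two blocks feed some $y$, and take the earliest such $y$. The two feeding paths then meet only at $y$. Continuing from their starting points through their blocks to $v$ gives two internally disjoint collider-free paths between $y$ and $v$, contrary to (P2).

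Thus each such $X_y$ is a function of at most one block and of noises outside $\mathrm{An}(v)$. Let $\omega$ consist of these noises and those generating the blocks. Let $T_p$ consist of $B_p\setminus\{p\}$ and the predecessors fed by $B_p$. ∎

*Proof of Proposition 1.* Put $\delta=\varepsilon^2/n$. When Algorithm 1 takes a step at $v$,
$$H(Y_v\mid Y_{\mathrm{pa}(v)},Y_{T(v)},\omega)<H(Y_v\mid Y_{\mathrm{pa}(v)})-\delta.$$
By Lemma 1, the left side is the average over fixed backgrounds of the entropy of $Y_v$ given its refined parents. Choose a background that lowers this entropy by more than $\delta$. Each new label is a tuple of at most $n$ old labels, so the size after $t$ steps is at most $r^{n^t}$.

Let $t_0=\lceil nr/\varepsilon^2\rceil$. We prove the following by induction on $i$. If $t\ge t_0$, and a run of consecutive steps at vertices of depth at most $i$ begins after at most $t$ steps, then the total step count stays below $A_{2i+4}(t)$ during that run.

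For $i=0$ the run is empty, since Lemma 1 makes a root independent of its predecessors. For $i\ge1$, the labels at depth $i$ do not change during the run, and their conditional entropies given their parents cannot increase. The number $s$ of steps at depth $i$ therefore satisfies
$$s\le n\cdot n^t\log r/\delta\le t^{t+3}\le A_4(t).$$
These steps split the run into $s+1$ runs at depth at most $i-1$. By induction, the total count stays below
$$A_{2i+2}^{(s+1)}(t)\le A_{2i+3}(A_4(t))\le A_{2i+4}(t).$$

The algorithm thus stops within $t_1=A_{2d+4}(t_0)$ steps, with size at most $r^{n^{t_1}}\le A_4(t_1)\le A_{2d+5}(t_0)$. At that point the divergence of the distribution of $Y$ from $\prod_v\Pr(y_v\mid y_{\mathrm{pa}(v)})$ is
$$\sum_v I(Y_v;Y_{T(v)}\mid Y_{\mathrm{pa}(v)})\le\varepsilon^2 .$$
Pinsker's inequality completes the proof. ∎

## Appendix B: Proof of Proposition 2

Let $x$ and $y$ be nonadjacent vertices that no set of size at most one d-separates. Let $Z$ be the set of the other $m$ vertices. For each $z\in Z$ we build a model from independent uniform strings $s_z,t_z\in\mathbb F_2^N$, in which the values of $x$ and of $y$ each determine $s_z$, while the value of $z$ depends only on $t_z$.

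If some collider-free path from $x$ to $y$ avoids $z$, its top vertex draws $s_z$, and the string is copied along the path.

Otherwise, since $x$ and $y$ are marginally d-connected, $z$ lies on a collider-free path between them. So $z$ is an ancestor of one of them, say $y$. A path that d-connects $x$ and $y$ given $z$ must contain a collider. Its colliders are ancestors of $z$, and its other vertices differ from $z$. The segment from $x$ to the first collider therefore has a top vertex $h\ne z$ with a directed path to $x$ avoiding $z$, and a directed path to $z$. The other end gives such a vertex $h'$ for $y$.

Let $h$ and $h'$ draw independent uniform strings $s_z$ and $s_z'$. Copy them along these directed paths, except that $z$ stores only $t_z=s_z+s_z'$. Copy $t_z$ from $z$ to $y$, where it combines with $s'_z$ to give $s_z$. In both constructions, unused vertices are constant.

Run these $m$ models independently, and let each $X_v$ be the tuple of its values in them. Both $X_x$ and $X_y$ determine the bit
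$$B=\sum_{i=1}^N\prod_{z\in Z}s_z[i]\pmod 2.$$
Write $B_x$ and $B_y$ for the two functions computing it, and let $u=\mathbf 1[B_x=B_y]$. This agent has resolution 2, and every coarsening retains $B_x$ and $B_y$.

We use the discrepancy bound of Babai et al. (1992). If each $g_z$ is a $\{0,1\}$-valued function of the strings $(s_{z'})_{z'\in Z}$ that does not depend on $s_z$, then
$$\Big|\mathbb E\,(-1)^B\prod_{z}g_z\Big|\le(1-2^{1-m})^{N/2^{m-1}}.$$
Once all the $t_z$ are fixed, the indicators $\mathbf 1[Y_z=c_z]$ are such functions. Summing over the at most $k^m$ values of $Y_Z$ shows that $(B,Y_Z)$ is within total variation distance $o(1)$ of a fair bit paired with an independent copy of $Y_Z$. This holds as $N\to\infty$, uniformly over coarsenings of size $k$.

Let $Q$ be Markov to $\mathcal G$, and choose $S\subseteq Z$ that d-separates $x$ and $y$. By conditional independence, each value $c$ of $Y_S$ has a bit $b(c)$ with $Q(B_x=B_y=b(c)\mid c)\le1/4$. The event $B_x=B_y=b(Y_S)$ thus has $Q$-probability at most $1/4$, but true probability $1/2-o(1)$. For large $N$, no coarsening of size $k$ is $1/5$-Markov. ∎

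## Appendix C: Proof of Proposition 3

The construction uses polynomial secret sharing (Shamir, 1979). Each step resets its error probability, in the spirit of von Neumann (1956). Fix
$$\delta=10^{-2},\qquad\eta=10^{-4},\qquad m=2^{30},\qquad\ell_0=14m.$$

### C.1 The graph

Choose $\theta_0=0,\theta_1,\dots,\theta_{2d}\in\mathbb Z_N$ whose differences $\theta_i-\theta_j$, $i\ne j$, are all distinct. A greedy choice allows $N=O(d^3)$. For each $c\in\mathbb Z_N$, take two *arms*
$$L^c_0\to L^c_1\to\dots\to L^c_d,\qquad R^c_0\to R^c_1\to\dots\to R^c_d,$$
and add the edges
$$L_0^c\to R_0^c,\qquad L_0^{c+\theta_j}\to L_j^c,\qquad L_0^{c+\theta_{d+j}}\to R_j^c\qquad(1\le j\le d).$$
The subscript of a vertex is its *level*. We call $L_0^c$ and $R_0^c$ partner *hubs*. The roots are the vertices $L_0^c$.

Deleting the roots leaves disjoint directed paths. Each root has at most one edge to each path. Since the differences are distinct, two roots have at most one path in common. Every cycle therefore contains at least three roots, and there is a collider between consecutive roots. So this is a three-collider graph with the stated size, depth and in-degree.

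A vertex $w$ of level less than $d$ has three associates:

- Its *witness* $v$ is the next vertex on its arm.
- Its *keyholder* $q$ is the other parent of $v$.
- Its *supplier* $z$ is the previous vertex on its arm, or its partner if $w$ is a hub.

The root $q$ is not an ancestor of $w$ or $z$. Hence $X_q$ is independent of $(X_w,X_z)$. In the moral graph of the ancestors of these four vertices, $v$ and $q$ are adjacent only to each other and to $w$. So $w$ d-separates $z$ from $\{v,q\}$.

### C.2 The schedule

Start with counters $e_1=\dots=e_d=1$. In round $t=1,2,\dots$, find the least $j$ with $e_j>0$. Decrease $e_j$ by one, and set $e_1,\dots,e_{j-1}$ to $t+1$. In this round, every vertex of level $0,\dots,j-1$ performs one *act*. Stop when all counters are zero. The schedule is deterministic, and serves only to index the components of a single static model.

The process stops because $(e_d,\dots,e_1)$ decreases lexicographically. Let $t_*$ be its last round. The index chosen in round $t$ satisfies $j\le t$, since each lower counter must already have been decreased.

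If $e_j$ is decreased in round $t$, the first $t'>t$ such that all lower counters are zero after round $t'-1$ satisfies $t'\ge A_j(t)$. This is clear for $j=1$. For $j+1$, the counter $e_j$ must be decreased $t+1$ times, so induction gives $t'\ge A_j^{(t+1)}(t)$. As $e_d$ is decreased in a round $t\ge d$,
$$t_*+1\ge A_d(d).\tag{1}$$

### C.3 The model

An act in round $t$ has *width* $\ell=2^t\ell_0$ at a hub, and $\ell=t\ell_0$ elsewhere. Identify the field $\mathbb F_{2^\ell}$ with $\mathbb F_2^\ell$, and fix a set $\Sigma$ of $m$ field elements. For each act, draw the following independently and uniformly:

- a *point* $(\sigma,a)\in\Sigma\times\mathbb F_{2^\ell}$, which has at most $2\ell$ bits;
- a *slope* $b\in\mathbb F_{2^\ell}$;
- a *key*, consisting of a $14\times\ell$ binary matrix $M$ and pads $\pi_s\in\mathbb F_2^{14}$ for $s\in\Sigma$, which has at most $15\ell$ bits.

The *polynomial* $f$ of the act has degree at most 128. Its linear coefficient is $b$. Its 127 higher coefficients spell out a *payload*, padded with zeros. Its constant term is determined by $f(\sigma)=a$. The *hash* of the act is the $\ell_0$-bit string
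$$h=(Mf(s)+\pi_s)_{s\in\Sigma}.$$

Payloads in round $t$ are as follows. Items belonging to acts that never occur are omitted.

- At a hub, the payload contains the point of its partner's act in round $t+1$ and the point of its witness's act in round $t$. At a root it also contains the keys of all acts in round $t+1$ for which that root is keyholder.
- At any other vertex, it contains the point of its witness's act in round $t$ and the hashes of its supplier's next $t+2$ acts after round $t$.

These payloads fit into $127\ell$ bits. The second kind has at most $5\ell$ bits. In the first, the two points use at most $5\ell$ bits, the two keys for hubs at most $60\ell$, and the at most $2t$ other keys at most $30t(t+1)\ell_0\le45\ell$. The definitions are not circular, because hub payloads contain no hashes and level $j$ uses only hashes of acts at level $j-1$.

Each act stores its polynomial at the acting vertex, its point at the supplier, its key at the keyholder and its hash at the witness. Let $X_w$ be everything stored at $w$.

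This defines a model on $\mathcal G_d$. Different pairs of hubs depend on disjoint sets of draws, and any distribution on one pair factorizes along its edge. Every other vertex computes its value from its two parents and from fresh slopes and points.

The *initial data* of a hub are the point and any keys that it stores for round 1. Those of any other vertex are the first two hashes that it stores. In either case there are at most $64\ell_0<2^{40}$ bits. Let $u$ be an injective function of all the initial data. This agent has resolution $r_0=2^{2^{40}}$, and every coarsening retains the initial data.

### C.4 Neighbors are nearly uncorrelated

The *maximal correlation* of two random variables is the largest correlation between real functions of them. For independent pairs $(S_i,S_i')$, the maximal correlation of the tuples $(S_i)_i$ and $(S'_i)_i$ equals the largest maximal correlation of a single pair (Witsenhausen, 1975).

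**Lemma 2.** *For each act of $w$, the index $\sigma$ is uniform and independent of $X_w$. The values of partner hubs, and those of consecutive vertices on an arm, have maximal correlation at most $2m^{-1/2}<\eta$.*

*Proof.* Let $\Pi_w$ consist of the points, keys and hashes stored at $w$. It determines all the payloads of $w$. Let $\alpha_w$ consist of the points of the acts of $w$, which are stored at its supplier.

For partner hubs, $\Pi_w$ and $\Pi_{w'}$ are independent. For a vertex $w$ of positive level with predecessor $z$ on its arm, $\Pi_w$ is independent of $X_z$. Indeed, its points are fresh, and its hashes are masked by pads from a root that is not an ancestor of $z$. In both cases $\alpha_w$ is independent of $\Pi_w$.

Given $\Pi_w$, the pairs (point, polynomial) of different acts of $w$ are thus independent. In each pair, the constant term, the slope and $\sigma$ are independent and uniform. This proves the first claim.

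It also shows that, given $\Pi_w$, the values $f(s)$ are uniform and pairwise independent. For any real function $\varphi$ of the point,
$$\mathbb E[\varphi(\sigma,a)\mid f]=\frac1m\sum_{s\in\Sigma}\varphi(s,f(s))$$
then has variance at most $\operatorname{Var}(\varphi)/m$. By Witsenhausen's theorem, $\alpha_w$ and $X_w$ have maximal correlation at most $m^{-1/2}$ given $\Pi_w$. So every $g(X_w)$ with mean 0 and variance 1 satisfies
$$\mathbb E[g\mid\Pi_w,\alpha_w]=g_0+g_1,\qquad g_0=\mathbb E[g\mid\Pi_w],\qquad\|g_1\|_2\le m^{-1/2}.$$

If $w$ has positive level, then $\mathbb E[g\mid X_z]=\mathbb E[g\mid\alpha_w]=\mathbb E[g_1\mid\alpha_w]$, which has norm at most $m^{-1/2}$.

For partner hubs, the values are independent given $(\Pi_w,\Pi_{w'})$, and $\mathbb E[g\mid\Pi_w,\Pi_{w'}]=g_0+g_1$. Decompose a standardized $g'(X_{w'})$ in the same way. Since $\mathbb E[g_0g_0']=0$,
$$\mathbb E[gg']=\mathbb E[g_0g_1']+\mathbb E[g_1(g_0'+g_1')]\le2m^{-1/2}.\qquad∎$$

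### C.5 The forcing step

Fix a $10^{-5}$-Markov coarsening. A function of $X_w$ is *known at* $w$ if it can be guessed from $Y_w$ with error probability at most $\delta$. The next lemma has the same error bound in its hypothesis and its conclusion, so it can be applied any number of times.

**Lemma 3.** *Consider an act of $w$. If its point is known at the supplier $z$, its hash at the witness $v$, and its key at the keyholder $q$, then its polynomial $f$ is known at $w$.*

*Proof.* Write $Y'=(Y_v,Y_q)$. Let $\Delta(y)$ be the total variation distance, given $Y_w=y$, between the distribution of $(Y_z,Y')$ and the product of its two marginals.

Let $P$ be the distribution of the macrovariables, and let $Q$ be a Markov distribution within $\varepsilon=10^{-5}$ of it. By d-separation, $Q(y_z,y,y')=Q(y_z,y)Q(y'\mid y)$. The successive distances between
$$P(y_z,y,y'),\quad Q(y_z,y)Q(y'\mid y),\quad P(y_z,y)Q(y'\mid y),\quad P(y_z,y)P(y'\mid y)$$
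are at most $\varepsilon$, $\varepsilon$ and $2\varepsilon$. Hence $\mathbb E\,\Delta(Y_w)\le4\varepsilon\le\eta$.

The three guessing errors are events determined by $X_z$, $X_v$ and $X_q$ respectively. By Lemma 2 and the independence of $X_q$ and $X_w$, each such event $\mathcal E$ satisfies
$$\mathbb E\,\big|\Pr(\mathcal E\mid X_w)-\Pr(\mathcal E)\big|\le\eta.\tag{2}$$
Let $e(y)$ be the sum of their probabilities given $Y_w=y$. Then $\mathbb E\,(e(Y_w)-3\delta)_+\le3\eta$.

We will also use a collision bound. For distinct polynomials $f,f'$ of degree at most 128, and independent uniform $\sigma$ and $M$,
$$\Pr\big(Mf(\sigma)=Mf'(\sigma)\big)\le128/m+2^{-14}\le\eta.$$

Let $f_0$ be a most likely value of $f$ given $Y_w$. Put $\beta(y)=\Pr(f\ne f_0\mid Y_w=y)$ and $\beta=\mathbb E\,\beta(Y_w)$. We must show that $\beta\le\delta$.

*A first estimate.* Condition on $Y_w=y$, and mark by stars a conditionally independent copy of the whole model. Say that a point $(s,a)$ *passes* against a key and a hash if $h_s=Ma+\pi_s$.

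The guessed point fails against the guessed key and hash with probability at most $e(y)$. Replacing the guessed point by its starred copy adds at most $\Delta(y)$. Replacing the three guesses by their true values adds at most $e(y)$. Therefore
$$\Pr\big(Mf^*(\sigma^*)\ne Mf(\sigma^*)\mid y\big)\le2e(y)+\Delta(y).$$
Given $y$, the objects $(f,f^*)$, $\sigma^*$ and $M$ are independent, and the last two are uniform. The collision bound gives
$$\beta(y)\le\Pr(f\ne f^*\mid y)\le2e(y)+\Delta(y)+\eta.$$

*Reducing the error.* Let $\mathcal A$ be the event that the guessed point is not on the graph of $f_0$. Let $\mathcal B$ be the event that the guessed hash differs from the hash of $f_0$ under the guessed key. Then $\Pr(\mathcal B)\le\beta+2\delta$, and
$$\Pr(\mathcal A\mid y)\le\beta(y)+e(y)\le9\delta+\rho(y),$$
where $\rho=3(e-3\delta)_++\Delta+\eta$ has mean at most $11\eta$. Given $Y_w$, the event $\mathcal A$ is determined by $Y_z$, and $\mathcal B$ by $Y'$. Consequently
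$$\Pr(\mathcal A\cap\mathcal B)\le\mathbb E\big[\Pr(\mathcal A\mid Y_w)\Pr(\mathcal B\mid Y_w)\big]+\eta\le9\delta(\beta+2\delta)+12\eta.$$

On the other hand, both events occur whenever $f\ne f_0$, all three guesses are correct, and $Mf(\sigma)\ne Mf_0(\sigma)$. The event $f\ne f_0$ is determined by $X_w$. By (2), it occurs together with a wrong guess with probability at most $3\delta\beta+3\eta$. Since $X_w$, $\sigma$ and $M$ are independent, it occurs together with a collision with probability at most $\eta$. Thus
$$\Pr(\mathcal A\cap\mathcal B)\ge(1-3\delta)\beta-4\eta.$$
Combining the two bounds gives $(1-12\delta)\beta\le18\delta^2+16\eta$. That is, $0.88\,\beta\le0.0034$, so $\beta<\delta$. ∎

### C.6 Completing the proof

We show that the polynomial of every act is known at the acting vertex. The following invariant holds at the start of each round:

- The points of that round's hub acts are known at their suppliers, and all of that round's keys are known at their keyholders.
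- Each vertex of level $j\ge1$ knows the hashes of the next $e_j+1$ acts of its predecessor on the arm.

It holds in round 1 because the initial data are retained.

Suppose it holds in round $t$, in which $e_j$ is decreased. Apply Lemma 3 to levels $0,1,\dots,j-1$ in that order. The invariant provides all the keys and hashes, and the points for level 0. The point for each later level is part of the payload just shown to be known at the previous level. So all the polynomials of this round are known, and with them their payloads.

The hub payloads give the first part of the invariant for round $t+1$. Levels $1,\dots,j-1$ now know their next $t+2$ hashes, matching their new counter value $t+1$. Level $j$ has used one hash, matching the decrease of $e_j$. Higher levels have used none. The invariant is preserved.

In the last round, a hub therefore knows a polynomial whose slope is a uniform string of $2^{t_*}\ell_0$ bits. A guess based on $k$ possible macro-values finds this string with probability at most $k\,2^{-2^{t_*}\ell_0}$. By (1),
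$$k\ge(1-\delta)\,2^{2^{t_*}\ell_0}\ge t_*+1\ge A_d(d).$$
Finally, $K_{\mathcal G_d}$ is finite by Proposition 1, and $\mathcal G_d$ has $O(d^4)$ vertices. This gives the last assertion of Proposition 3. ∎

## Appendix D: Proof of Proposition 4

**Lemma 4.** *Let $p\to c$ be an edge of a three-collider graph. Put $D=\mathrm{De}(c)$ and $E=\mathrm{An}(D)\setminus\mathrm{An}(p)$. Then $p\to c$ is the only edge from $\mathrm{An}(p)$ to $E$, and no vertex outside $D$ has ancestors in both $\mathrm{An}(p)$ and $E$.*

*Proof.* An edge from $\mathrm{An}(p)$ to $E$ begins a directed path to $D$. By uniqueness of directed paths, this path runs within $\mathrm{An}(p)$ until it reaches $p$ and then moves to $c$. So the edge is $p\to c$.

Call a vertex *exposed* if it has an ancestor in $\mathrm{An}(p)$. By the first claim, the exposed vertices of $E$ lie in $D$. Suppose some exposed $w\notin D$ has an ancestor $e\in E$, and take the earliest such $w$. Then $w\notin\mathrm{An}(D)$ and $e\notin D$. Follow a directed path from $e$ until it first enters $D$, at a vertex $x$. The vertices $w$ and $x$ are nonadjacent.

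The directed paths from $e$ to $w$ and to $x$ contain a collider-free path between $w$ and $x$. Its interior vertices are unexposed, by the choice of $w$ and $x$. But $w$ and $x$ also have a common ancestor in $\mathrm{An}(p)$, which gives a collider-free path consisting of exposed vertices. This contradicts (P2). ∎

*Proof of Proposition 4.* For a set $J$ of vertices, let $\mathcal M^J_0$ be the experiment that draws each $X_j$, $j\in J$, independently from its marginal. Its graph, with the edges into $J$ removed, is again a three-collider graph. Define $\mathcal M_p^J$ by a further change: for every $q\le p$, each child of $q$ reads its own fresh draw from $\Pr(X_q\mid Y_q)$ in place of $X_q$.

Distinct parents of a vertex have disjoint sets of ancestors, and so are independent in all these models. By induction, every variable keeps its original marginal. For the same reason, the macrovariables in $\mathcal M_n^J$ follow the fitted macro-model with $Y_J$ randomized.

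Let $\Theta=(F_1,\dots,F_n,Y_J)$. Since $u\in[0,1]$ is a function of the $F_v$, the error $\mathbb E|V-\widehat V|$ is at most the total variation distance between the distributions of $\Theta$ in $\mathcal M_0^J$ and $\mathcal M_n^J$. It suffices to make each of the $n$ successive distances at most $\varepsilon/n$, for every $J$.

Suppose $\tau_1,\dots,\tau_{p-1}$ have been chosen, with $k_1,\dots,k_{p-1}$ values. This fixes every $\mathcal M_{p-1}^J$. Write that model with independent noises $\xi_v$, and let $\xi^*$ collect the noises outside $\mathrm{An}(p)$. For the children $c_i$ of $p$ in its graph, define $D_i$ and $E_i$ as in Lemma 4. The $D_i$ are disjoint by uniqueness of directed paths, so the $E_i$ are disjoint by the lemma. The lemma also shows that $U_i=F_{D_i}$ is a function $U_i(X_p,\xi_{E_i})$.

Let $W$ consist of the $F_w$ for exposed vertices outside $\bigcup_iD_i$, and the $Y_j$ for proper ancestors $j\in J$ of $p$. By Lemma 4, $W$ involves none of the noises $\xi_{E_i}$. Whatever the later maps $\tau_v$ turn out to be, $\Theta$ is a function of $(Y_p,\xi^*,W,(U_i)_i)$.

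Passing to $\mathcal M_p^J$ replaces the argument $X_p$ of each $U_i$ by a fresh draw given $Y_p$. As $X_p$ is independent of $\xi^*$, this makes $W,U_1,U_2,\dots$ independent given $(Y_p,\xi^*)$ and preserves their conditional marginals. The divergence between the two distributions of $\Theta$ is therefore at most
$$\sum_iI\big(U_i;\,W,U_1,\dots,U_{i-1}\mid Y_p,\xi^*\big),\tag{3}$$
computed in $\mathcal M^J_{p-1}$. If every term is at most $\delta=\varepsilon^2/n^3$, Pinsker's inequality gives the required distance $\varepsilon/n$.

To each pair $(J,i)$ assign the potential $H(W,U_1,\dots,U_{i-1}\mid Y_p,\xi^*)$. It is at most
$$\Lambda_{p-1}=n\log r+\sum_{q<p}\log k_q .$$
Suppose the corresponding term of (3) exceeds $\delta$. The noise $\xi_{E_i}$ is independent of the tuple formed by $X_p$, $W$, $U_1,\dots,U_{i-1}$ and the rest of $\xi^*$. So the term equals the average, over values $\omega$ of $\xi_{E_i}$, of the drop in potential caused by replacing $\tau_p(x)$ with $(\tau_p(x),U_i(x,\omega))$. Choose a background $\omega$ for which the drop exceeds $\delta$. No other potential increases.

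There are at most $n2^n$ potentials, so at most $n2^n\Lambda_{p-1}/\delta$ such steps occur. Each multiplies the number of values of $Y_p$ by at most $r^n$. Hence
$$\log k_p\le\log r+n^2\,2^n\,\Lambda_{p-1}\log r/\delta .$$
With $C=3n^52^n\varepsilon^{-2}\log r$, this gives $\Lambda_p\le C\Lambda_{p-1}$. Since $\Lambda_0\le C$, every $\log k_p$ is at most $\Lambda_n\le C^{n+1}$. ∎
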